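# Multilevel Facility Location with Hard Capacities: Polylogarithmic Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric $k$-level facility location problem with unit demands and hard capacities, for which the best known performance guarantee is $O(k)$. We give a randomized polynomial time algorithm that violates no capacity and, with high probability, comes within $O(\log^4 N)$ times the optimum. Here $N$ is the number of demand points and facilities, and $k$, the capacities and the opening costs are arbitrary. We also show that, for every sufficiently large fixed $k$, the problem is NP-hard to approximate within a factor $\Omega(\log k)$, even if capacities may be exceeded by any fixed factor. When $k$ is part of the input, a guarantee of $\log^{1-\zeta}N$ for fixed $\zeta>0$ is impossible unless NP has quasi-polynomial time algorithms.

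## 1 Introduction

Planning a distribution network means choosing the sites to be used at every stage between supply and demand. The size of a site limits what can pass through it, and often it cannot be enlarged.

In the $k$-level facility location problem, each demand point must be joined to a path that visits one open facility on each of $k$ levels. Shipping costs form a metric, and the sum of opening and shipping costs is to be minimized. We consider unit demands and *hard capacities*: a facility can be opened at most once and carries a limited number of paths.

Without capacities, Aardal, Chudak & Shmoys [ACS99] obtained a guarantee of 3 for all $k$. Bumb & Kern [BK01] gave a combinatorial algorithm with guarantee 6. They extended it, with guarantee 12, to *soft* capacities, where any number of copies of a facility may be opened. For hard capacities and one level, constant guarantees are known through local search [PTW01] and linear programming [ASS17]. For hard capacities and $k$ levels, the best guarantee we know of is $k+2+\sqrt{k^2+2k+5}+\varepsilon$, due to Du, Wang & Xu [DWX10]. The only lower bounds we know of are constants inherited from the uncapacitated problem (see [KS12]). This leaves open whether the constant guarantees of [ACS99] and [BK01] carry over to hard capacities, and whether any guarantee sublinear in $k$ is possible when there are many levels.

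We answer both questions. Let $N$ be the number of demand points and facilities. In Section 3 we give a randomized $O(\log^4N)$-approximation, for any number of levels, that respects all capacities. In Section 4 we prove NP-hardness of approximation within $\Omega(\log k)$ for all large fixed $k$. We also exclude $\log^{1-\zeta}N$ unless NP has quasi-polynomial time algorithms. Under that assumption (for randomized algorithms), the best possible guarantee in terms of $N$ is therefore polylogarithmic. Our algorithm improves on [DWX10] only when $k$ exceeds a multiple of $\log^4 N$. For fixed $k$, the gap between $\log k$ and $k$ remains open.

The algorithm uses the tree embedding of [FRT04]. It also uses the scheme of [CFLP00] and [ASS17], in which a fractional point is either rounded or cut off by a constraint coming from a residual problem. The new ingredients are rounding thresholds that decrease with the depth in the tree, and a family of repairs over which one can optimize by dynamic programming. The lower bound starts from the label cover network of Chakrabarty, Chekuri, Khanna & Korula [CCKK15] (see also [EKS05]). In a metric, that network can be bypassed at a constant factor in cost. We substitute it recursively into its own edges, as in the diamond graphs of [IW91], and show that the costs of bypassing add up over the scales.

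## 2 The Metric Multilevel Problem with Hard Capacities

Let $V$ be the disjoint union of $V_0,\dots,V_k$. The nodes of $D=V_0$ are the *demand nodes*, and those of $V_t$, $t\ge1$, are the *facilities* of *level* $t$. Put $n=|D|$ and $N=|V|$. We are given a metric $c$ on $V$ (zero distances are allowed), and for each facility $i$ an *opening cost* $f_i\ge0$ and an integer *capacity* $u_i\ge 1$.

A *solution* assigns to every $j\in D$ a path $p_j=(j,i_1,\dots,i_k)$ with $i_t\in V_t$, so that each facility $i$ lies on at most $u_i$ paths. Its cost is
$$\sum_{j\in D}c(p_j)+f\Big(\bigcup_{j\in D}p_j\Big).$$
We assume that a solution exists and write OPT for the minimum cost. For $j\in D$ put $u_j=1$ and $f_j=0$. For $i\in V$ let $u_i(t)=u_i$ if $i\in V_t$, and $u_i(t)=0$ otherwise.

*Remark 1.* Once the open facilities are chosen, the best paths are given by a minimum cost flow with node capacities. By flow integrality, it suffices to exhibit a cheap fractional flow.

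We first pass to a tree metric. We may assume that $N$ exceeds any fixed constant. We may also assume that $\mathrm{OPT}>0$, since a solution of cost 0 can be found by a flow computation. By trying polynomially many powers of two, we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. For $i\ne i'$ let
$$c'(i,i')=\min\{c(i,i')+B/N^2,\ NB\}.$$
This is a metric in which the largest and smallest distances have ratio at most $N^3$. Fix an optimal solution. Its shipping cost under $c'$ is at most $2B$.

By [FRT04], we can sample in polynomial time a rooted tree $T$ with the following properties.

- Its leaves are the nodes of $V$, all at depth $H=O(\log N)$.
- The edge above a node of depth $d$ has length $w_d=2^{-d}w_0$.
- The tree metric $c_T$ satisfies $c_T\ge c'$ and $\mathbb E\,c_T(i,i')\le O(\log N)\,c'(i,i')$.

Hence, for a suitable $C=O(B\log N)$, the fixed solution has shipping cost at most $C$ under $c_T$ with probability at least $3/4$. We assume from now on that this is so. A solution whose shipping cost under $c_T$ is below $NB$ uses no truncated distance, so it costs no more under $c$.

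Denote the root by $\rho$, the depth of a node $a$ by $|a|$, and its set of children by $\mathrm{ch}(a)$. Put $w_a=w_{|a|}$. We write $v\prec a$ if $v$ is a proper ancestor of $a$, and $v\preceq a$ if equality is allowed. Since the lengths halve, nonnegative numbers with $\Phi_{d+1}\le\Phi_d+\Psi_{d+1}$ for $d_0\le d<H$ satisfy
$$\sum_{d>d_0}w_d\Phi_d\le w_{d_0}\Phi_{d_0}+2\sum_{d>d_0}w_d\Psi_d. \tag{2.1}$$

We shall work with functions of the level $t\in\{0,\dots,k\}$. Inequalities between them are meant pointwise. The *variation* of such a function is
$$\mathrm{var}(\varphi)=\sum_{t=1}^k|\varphi(t)-\varphi(t-1)|.$$
For a family $z=(z_a)_{a\in T}$ of functions let
$$W(z)=\sum_{a\ne\rho}w_a\,\mathrm{var}(z_a).$$
Let $X_a(t)$ be the number of paths of the fixed solution whose node of level $t$ lies in the subtree of $a$. Then $W(X)\le C$.

**Lemma 1.** *Let $\alpha_p$ and $\beta_q$ be finitely many nonnegative integer functions with $\sum_p\alpha_p\le\sum_q\beta_q$. There are nonnegative integer functions $\alpha_{pq}$ with $\sum_q\alpha_{pq}=\alpha_p$, $\sum_p\alpha_{pq}\le\beta_q$ and*
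$$\sum_{p,q}\mathrm{var}(\alpha_{pq})\le\sum_p\mathrm{var}(\alpha_p)+2\sum_q\mathrm{var}(\beta_q).$$
*The same holds with rational values in place of integers.*

*Proof.* We keep $\alpha_p(t)$ tokens of colour $p$ in bins of sizes $\beta_q(t)$, and let $\alpha_{pq}(t)$ count the tokens of colour $p$ in bin $q$. Start with any placement for $t=0$. To pass from $t-1$ to $t$, first delete the surplus tokens of each colour. Then take out of each bin the tokens that no longer fit; for bin $q$ these are at most $|\beta_q(t)-\beta_q(t-1)|$. Finally put these tokens and the new ones into free places. A deleted or new token changes one count by 1, and a moved token changes at most two. The rational case follows by scaling. □

A *cover* is a family $z$ of nonnegative rational functions such that
$$z_\rho=n,\qquad z_a\le\sum_{b\in \mathrm{ch}(a)}z_b\ \text{ for inner nodes } a,\qquad z_i(t)\le u_i(t)\ \text{ for leaves } i .$$

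**Lemma 2.** *For every cover $z$ there is a solution that uses only facilities with $z_i\not\equiv0$ and has shipping cost at most $4W(z)$ under $c_T$.*

*Proof.* Put $x_\rho=n$. Going down the tree, use Lemma 1 with one colour to split $x_a\le z_a$ into functions $x_b\le z_b$, $b\in \mathrm{ch}(a)$. The total variation of $x$ at depth $d+1$ is at most that at depth $d$ plus twice that of $z$ at depth $d+1$. So (2.1) gives $W(x)\le4W(z)$.

For each $t$, the values $x_i(t)$ on the leaves sum to $n$ and obey $x_i(t)\le u_i(t)$. In particular $x_j(0)=1$ for all $j\in D$. In a tree, the distribution at level $t-1$ can be transported to that at level $t$ at cost $\sum_{a\neq\rho} w_a|x_a(t)-x_a(t-1)|$. Now apply Remark 1. □

Our relaxation has variables $y_{a,t,h}\in[0,1]$ for $a\in T$, $0\le t\le k$ and $1\le h\le n$. They are meant to indicate that $X_a(t)\ge h$. We put $y_{a,t,0}=1$ and $y_{a,t,n+1}=0$. Let $Y$ be the polytope given by
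$$\begin{aligned}
&y_{a,t,h}\ge y_{a,t,h+1}, &&&&(1)\\
&y_{\rho,t,h}=1 &&\text{for } 1\le h\le n, &&(2)\\
&y_{a,0,h}=1 \text{ if } h\le X_a(0),\text{ and } 0 \text{ otherwise}, &&&&(3)\\
&y_{i,t,h}=0 &&\text{for leaves } i \text{ and } h>u_i(t), &&(4)\\
&\textstyle\sum_t\sum_{i\in V_t}f_i\,y_{i,t,1}\le B, &&&&(5)\\
&\textstyle\sum_{a\ne\rho}w_a\sum_{h}\mathrm{var}(y_{a,\cdot,h})\le C. &&&&(6)
\end{aligned}$$
Here $X_a(0)$ is known, being the number of demand nodes below $a$. The convex constraint (6) is easy to separate. The $0$–$1$ point $y^*$ that encodes $X$ belongs to $Y$.

## 3 The Approximation Algorithm

We round a point $y\in Y$ to a family $g$ of small variation, which need not be a cover. We then repair $g$ by adding an average of random *patches*. If no suitable distribution of patches exists, we obtain an inequality that cuts off $y$.

Let $\varepsilon=1/(10H)$ and $\theta=1+\varepsilon$, so that $\theta^{5H}<2$. For $p\in[\frac12,1]$ define thresholds $p_d=p\,\theta^{-5d}\in[\frac14,1]$ for $0\le d\le H$, and put
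$$g_a(t)=\big|\{h\in\{1,\dots,n\}: y_{a,t,h}\ge p_{|a|}\}\big|.$$
By (1),
$$y_{a,t,g_a(t)}\ \ge\ p_{|a|}\ >\ y_{a,t,g_a(t)+1}. \tag{3.1}$$
If $p$ is uniformly distributed, then each $p_d$ is uniform on an interval of length at least $1/4$. Hence $\mathbb E\,W(g)\le4C$ by (6). Since $g$ is a step function of $p$ with polynomially many steps, we can find $p$ with $W(g)\le4C$. We call the resulting $g$ the *base* of $y$.

By (2)–(4), we have $g_\rho=n$, $g_a(0)=X_a(0)$, and $g_i(t)\le u_i(t)$ on leaves. By (5), the facilities with $g_i\not\equiv0$ cost at most $4B$.

The *deficit* and the *spare* of an inner node $a$ are
$$\delta_a=\Big(g_a-\sum_{b\in \mathrm{ch}(a)}g_b\Big)^+,\qquad s_a=\Big(\sum_{b\in \mathrm{ch}(a)}g_b-g_a\Big)^+ .$$
At each level at least one of the two vanishes, and $\delta_a(0)=0$. The spare of a leaf is $s_i(t)=u_i(t)-g_i(t)$.

Let $T^+$ be obtained from $T$ by giving each inner node $a$ an additional child $a^\circ$, which is a leaf. For a leaf $i$ of $T$ put $i^\circ=i$. We call $a^\circ$ the *outlet* of $a$. We write $\mathrm{ch}^+(a)$ for the set of children of $a$ in $T^+$.

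A *piece* is a triple $(a,I,m)$, where $a\in T^+$, $I$ is an interval of levels, and the *mass* $m$ lies in $\{0,\dots,n\}$. A *plan* for a piece is defined recursively.

- A piece $(a^\circ,I,m)$ at an outlet is its own plan if $m\le s_a(t)$ for all $t\in I$. Otherwise it has no plan.
- For an inner node $a$, a plan for $(a,I,m)$ contains this piece and a partition of $I$ into intervals $J$. For each $J$ it contains plans for pieces $(b,J,m_{bJ})$, one for every $b\in \mathrm{ch}^+(a)$, such that $\theta\sum_b m_{bJ}\ge m$.

A *patch* $\psi$ at an inner node $v$ consists of a partition of $\{0,\dots,k\}$ into intervals $I$ and, for each $I$, a plan for a piece $(v,I,m_I)$ with $m_I\le\min_I\delta_v$.

For every $a\succeq v$ in $T^+$, the intervals of the pieces at $a$ partition the levels. Let $\psi_a(t)$ be the mass of the piece at $a$ that contains $t$. Put $\psi_a=0$ outside the subtree of $v$. Let $f(\psi)$ be the opening cost of the facilities with $\psi_i\not\equiv0$. Let $\mathrm{len}(\psi)$ be the sum of $w_am$ over all pieces $(a,I,m)$ with $a\ne v$. Then, for all $a\in T$ and all inner nodes $a'\succeq v$,
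$$\psi_v\le\delta_v,\qquad\psi_{a^\circ}\le s_a,\qquad\psi_{a'}\le\theta\sum_{b\in \mathrm{ch}^+(a')}\psi_b . \tag{3.2}$$
A step function with nonnegative values has variation at most twice the sum of the heights of its steps. Therefore
$$\sum_{a\succ v}w_a\,\mathrm{var}(\psi_a)\le2\,\mathrm{len}(\psi). \tag{3.3}$$

For a base $g$ and a point $y$, the system $S(g,y)$ asks for random patches $\psi^v$, one at each inner node $v$, such that
$$\begin{aligned}
&\theta\,\mathbb E\,\psi^v_v(t)\ge\delta_v(t)\,y_{v,t,g_v(t)} &&\text{for all inner } v \text{ and all } t, &&(7)\\
&\textstyle\sum_v\mathbb E\,\psi^v_{a^\circ}(t)\le s_a(t)\,y_{a,t,g_a(t)+1} &&\text{for all } a\in T \text{ and all } t, &&(8)\\
&\textstyle\sum_v\mathbb E f(\psi^v)\le HB,\quad \sum_v\mathbb E\,\mathrm{len}(\psi^v)\le350\,C/\varepsilon. &&&&(9)
\end{aligned}$$

**Lemma 3.** *If $g$ is the base of any point of $Y$, then $S(g,y^*)$ is feasible.*

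*Proof.* We first route the deficits to the outlets exactly. We then approximate these routings by deterministic patches.

*Routing the deficits.* Put $R_a=(X_a-g_a)^+$. For inner nodes $a$ put
$$A_a=\sum_{b\in \mathrm{ch}(a)}R_b,\qquad q_a=\min\{\delta_a,A_a\}.$$
We have $X_a=\sum_{b\in\mathrm{ch}(a)}X_b\le g_a+s_a-\delta_a+A_a$. So at every level with $X_a\ge g_a$ we get $R_a+\delta_a\le s_a+A_a$. At such a level $q_a=\delta_a$, because $\delta_a>0$ implies $s_a=0$. At all other levels $R_a=0$ and $q_a\le A_a$. Thus
$$q_a(t)\ge\delta_a(t)\,y^*_{a,t,g_a(t)},\qquad R_a+q_a\le s_a+A_a. \tag{3.4}$$

Going down the tree, we define integer functions $\xi^v_a$ for inner nodes $v$ and $a\succeq v$. We put $\xi^v_v=q_v$ and maintain the invariant $\sum_{v\prec a}\xi^v_a\le R_a$ for $a\in T$. At an inner node $a$, apply Lemma 1 as follows. The colours are the nodes $v\preceq a$, with amounts $\xi^v_a$. The bins are the children $b\in \mathrm{ch}(a)$, with sizes $R_b$, and the outlet $a^\circ$, with size $s_a$. This is allowed by (3.4). It defines $\xi^v_b$ for $b\in \mathrm{ch}^+(a)$, preserves the invariant, and gives $\xi^v_a=\sum_{b\in \mathrm{ch}^+(a)}\xi^v_b$.

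We claim that, for all $a\in T$,
$$\sum_v\xi^v_{a^\circ}(t)\le s_a(t)\,y^*_{a,t,g_a(t)+1}. \tag{3.5}$$
The last factor is 1 exactly when $R_a(t)>0$. For a leaf, (3.5) follows from the invariant and $R_a\le s_a$. For an inner node the left side is at most $s_a(t)$. If moreover $R_a(t)=0$, then only the colour $a$ can be present. It is present only if $\delta_a(t)>0$, and then $s_a(t)=0$. This proves (3.5).

To bound the variations, let $\Gamma_d$ be the sum of $\mathrm{var}(X_a)+\mathrm{var}(g_a)$ over the nodes of $T$ of depth $d$. Then $\Gamma_0=0$ and $\sum_dw_d\Gamma_d\le5C$. Summing over the nodes $a\in T$ of depth $d<H$, we have
$$\sum_a\sum_{b\in \mathrm{ch}(a)}\mathrm{var}(R_b)\le\Gamma_{d+1},\qquad
\sum_a\mathrm{var}(s_a)\le\Gamma_d+\Gamma_{d+1},\qquad
\sum_a\mathrm{var}(q_a)\le\Gamma_d+2\Gamma_{d+1}.$$
The last bound uses $\mathrm{var}(q_a)\le\mathrm{var}(\delta_a)+\mathrm{var}(A_a)$.

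Let $\Phi_d$ be the sum of $\mathrm{var}(\xi^v_b)$ over all $b\in T^+$ of depth $d$ and all $v\prec b$. Then $\Phi_0=0$, and Lemma 1 gives $\Phi_{d+1}\le\Phi_d+3\Gamma_d+6\Gamma_{d+1}$. Using (2.1) and $w_d=2w_{d+1}$, we obtain
$$\sum_dw_d\Phi_d\le75C,\qquad\sum_vw_v\,\mathrm{var}(q_v)\le25C. \tag{3.6}$$

*Constructing the patches.* Fix $v$ and write $\xi=\xi^v$. We build a patch $\psi^v$ with $\psi^v_a\le\xi_a$ for all $a\succeq v$. For an interval $I$, let $I^+$ be $I$ together with the next level. Let $P_d$ be the total mass of the pieces at depth $d$.

Cut the levels greedily from the left into maximal intervals $I$ with $\max_Iq_v\le\theta\min_Iq_v$, and put $m_I=\min_Iq_v$. Then $\theta\psi^v_v\ge q_v$. If $I$ is not the last interval, maximality shows that $q_v$ varies by at least $m_I\varepsilon/\theta$ on $I^+$. The last interval has $m_I\le\mathrm{var}(q_v)$, because $q_v(0)=0$. Hence
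$$P_{|v|}\le(\theta/\varepsilon+1)\,\mathrm{var}(q_v)\le(2/\varepsilon)\,\mathrm{var}(q_v).$$

Now let $(a,I,m)$ be a piece at an inner node, with $m\le\min_I\xi_a$. Cut $I$ greedily from the left into maximal intervals $J$ with
$$\sum_{b\in \mathrm{ch}^+(a)}\min_J\xi_b\ge m/\theta .$$
A single level always qualifies. Choose integers $0\le m_{bJ}\le\min_J\xi_b$ whose sum is $\min\{m,\sum_b\min_J\xi_b\}$, and continue with the pieces $(b,J,m_{bJ})$. The pieces that reach an outlet are admissible by (3.5).

If $J$ is not the last interval in $I$, then $\sum_b\min_{J^+}\xi_b<m/\theta$, whereas $\sum_b\xi_b\ge m$ throughout $I$. So the functions $\xi_b$ together vary by at least $m\varepsilon/\theta$ on $J^+$. Each $J$ produces pieces of total mass at most $m$. It follows that
$$P_{d+1}\le P_d+\frac2\varepsilon\sum_{|b|=d+1}\mathrm{var}(\xi_b).$$
Apply (2.1) with $d_0=|v|$, sum over $v$, and use (3.6). This gives
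$$\sum_v\mathrm{len}(\psi^v)\le\frac2\varepsilon\cdot25C+\frac4\varepsilon\cdot75C=\frac{350\,C}\varepsilon .$$
Conditions (7) and (8) follow from (3.4) and (3.5). Finally, a facility with $\psi^v_i\not\equiv0$ has $R_i\not\equiv 0$, so it is open in the fixed solution. It has $H$ proper ancestors, and therefore $\sum_vf(\psi^v)\le HB$. □

**Lemma 4.** *In polynomial time we can find a point $y\in Y$, its base $g$, and a solution of $S(g,y)$ in which all distributions have polynomial support.*

*Proof.* First, any linear combination of $f(\psi)$, $\mathrm{len}(\psi)$ and the values $\psi_a(t)$ can be minimized over the patches at $v$ in polynomial time. Indeed, such an objective is a sum of weights of individual pieces. For $f(\psi)$ this holds because a piece of positive mass at a facility $i\in V_t$ must have the interval $\{t\}$, so there is at most one such piece. There are polynomially many possible pieces, and we compute their best plans from the leaves upward. For given $a$, $J$ and $m$, choosing the masses $m_{bJ}$ is a knapsack problem with numbers at most $n$. Choosing a partition into intervals is an acyclic shortest path problem.

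Now let $y\in Y$ have base $g$. The system $S(g,y)$ is linear in the probabilities of the patches and has polynomially many rows. Its matrix depends only on $g$, and its right-hand side is affine in $y$. The dynamic program solves the separation problem for its Farkas dual. By the equivalence of separation and optimization [GLS88, Chapter 6], we obtain in polynomial time either a solution of polynomial support or a certificate of infeasibility. The certificate can be taken to be a vertex of the normalized dual polytope, so its encoding length has a polynomial bound independent of $y$. It yields a linear inequality that is violated by $y$ and satisfied by every $y'$ for which $S(g,y')$ is feasible. By Lemma 3, $y^*$ satisfies it.

Run the ellipsoid method, answering each query with a violated constraint of $Y$ or with such an inequality, and stop as soon as $S(g,y)$ is feasible. All answers have polynomially bounded encoding length. If we never stopped, the method would conclude after polynomially many steps that they have no common solution [GLS88, Chapter 6]. This is impossible, since $y^*$ satisfies all of them. □

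We now describe how the facilities are chosen. Let $M=\lceil60\,\varepsilon^{-2}\ln N\rceil$.

> COMPUTE $y$, $g$ and the distributions of Lemma 4.
>
> FOR each inner node $v$ DO draw $M$ patches at $v$, all draws being independent.
>
> OPEN each facility $i$ for which $g_i\not\equiv0$, or $\psi_i\not\equiv0$ in some drawn patch $\psi$.
>
> ROUTE the demand through the open facilities by a minimum cost flow.

Let $\bar\psi^v_a$ be the average of $\psi_a$ over the $M$ patches drawn at $v$.

**Lemma 5.** *With probability at least $1/2$, all of the following hold.*

*(i) $\bar\psi^v_v\ge\theta^{-2}p_{|v|}\,\delta_v$ for all inner nodes $v$.*

*(ii) $\sum_v\bar\psi^v_{a^\circ}\le\theta\,p_{|a|}\,s_a$ for all $a\in T$.*

*(iii) The drawn patches satisfy $\sum f(\psi)\le8MHB$ and $\sum\mathrm{len}(\psi)\le2800\,MC/\varepsilon$.*

*Proof.* Fix a node and a level $t$. If $\delta_v(t)=0$, then (i) is trivial, and if $s_a(t)=0$, then (ii) holds by (3.2). Otherwise (3.2) shows that the variables $\psi_v(t)/\delta_v(t)$, respectively $\psi_{a^\circ}(t)/s_a(t)$, lie in $[0,1]$. They are independent over the draws.

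By (7) and (3.1), the first sum has mean at least $\mu=Mp_{|v|}/\theta$. By (8) and (3.1), the second sum has mean at most $\mu=Mp_{|a|}$. In both cases $\mu\ge M/5$. By Chernoff's bounds, the first sum falls below $\mu/\theta$, or the second exceeds $\theta\mu$, with probability at most $e^{-\varepsilon^2\mu/3}\le N^{-4}$ each. There are at most $2(H+1)N^2$ such events, so (i) and (ii) fail with total probability at most $1/4$. By (9) and Markov's inequality, each bound in (iii) fails with probability at most $1/8$. □

Suppose that (i)–(iii) hold. Put $\lambda_d=1/(\theta^2p_d)$, so that $\lambda_d\le4$ and $\lambda_{d+1}=\theta^5\lambda_d$. Define
$$z_a=g_a+\lambda_{|a|}\sum_{v\prec a}\bar\psi^v_a\qquad(a\in T).$$

**Lemma 6.** *The family $z$ is a cover.*

*Proof.* Clearly $z_\rho=n$. For a leaf $i$, (ii) gives $z_i(t)\le g_i(t)+s_i(t)/\theta\le u_i(t)$.

Let $a$ be an inner node of depth $d$. For $v\preceq a$ put $\sigma^v=\sum_{b\in \mathrm{ch}(a)}\bar\psi^v_b\ge0$. By (3.2),
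$$\theta\sigma^v\ge\bar\psi^v_a-\theta\,\bar\psi^v_{a^\circ}. \tag{3.7}$$
Summing over $v\prec a$ and using (ii), we get
$$\lambda_{d+1}\sum_{v\prec a}\sigma^v\ \ge\ \lambda_d\sum_{v\prec a}\theta\sigma^v\ \ge\ (z_a-g_a)-\lambda_d\theta^2p_d\,s_a\ =\ z_a-g_a-s_a .$$
We also have $\lambda_{d+1}\sigma^a\ge\delta_a$. Indeed, at a level where $\delta_a>0$ we have $s_a=0$, and so $\bar\psi^a_{a^\circ}=0$. There (3.7) and (i) give
$$\lambda_{d+1}\sigma^a\ge\theta^5\lambda_d\cdot\theta^{-3}p_d\,\delta_a=\delta_a .$$
Adding these bounds to $\sum_{b\in \mathrm{ch}(a)}g_b=g_a+s_a-\delta_a$ yields $\sum_{b\in \mathrm{ch}(a)}z_b\ge z_a$. □

It remains to bound the cost. The open facilities cost at most
$$4B+8MHB=O(B\log^4N).$$
They include all facilities with $z_i\not\equiv0$. By (3.3) and (iii),
$$W(z)\le4C+4\cdot2\cdot2800\,C/\varepsilon=O(B\log^2N).$$
By Lemma 2 they admit a solution of shipping cost $O(B\log^2N)$ under $c_T$. This is below $NB$, so the same bound holds under $c$.

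For the correct $B$, a run (including the choice of $T$) succeeds with probability at least $3/8$. We make $N$ runs for each candidate $B$, discard those that produce no solution, and return the cheapest solution found. If there is none, we open all facilities. Altogether we obtain

**Theorem 1.** *For the metric multilevel facility location problem with unit demands and hard capacities, there is a randomized algorithm, polynomial in the input size (including $k$), that returns a solution respecting all capacities. With probability $1-2^{-\Omega(N)}$ its cost is $O(\log^4N)\cdot\mathrm{OPT}$.*

*Remark 2.* Integer demands that may be split among several paths reduce to unit demands. The total demand is then counted in $N$.

## 4 A Logarithmic Lower Bound

A *label cover* instance consists of a bipartite graph with sides $A$ and $A'$ and $m$ edges, regular on each side, of label sets $\Sigma$ and $\Sigma'$, and of a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling *satisfies* $e=(a,a')$ if $\pi_e$ maps the label of $a$ to that of $a'$.

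We use the following consequence of the PCP theorem and of parallel repetition ([ALMSS98], [R98]; see [F98] for regularity). Given a 3SAT formula of size $s$ and $0<\eta\le1/2$, one can construct in time $s^{O(\log(1/\eta))}$ an instance with two properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\eta m$ edges.

Let $h=\lfloor\log_8(k-1)\rfloor\ge2$, and let $\kappa\ge1$ be an integer, the permitted overload factor. Put $r=\kappa h$ and take an instance with $\eta=r^{-3}$. We define a graph $G$ with nine layers, each having a *share* $\omega_l$.

| layer $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| nodes | source | $o$ | $a$ | $(a,\alpha)$ | $(e,\alpha)$ | $(a',\alpha')$ | $a'$ | $o'$ | sink |
| $1/\omega_l$ | 1 | 1 | $\lvert A\rvert$ | $\lvert A\rvert$ | $m$ | $\lvert A'\rvert$ | $\lvert A'\rvert$ | 1 | 1 |

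The graph $G$ is the union of the paths
$$\text{source},\ o,\ a,\ (a,\alpha),\ (e,\alpha),\ (a',\pi_e(\alpha)),\ a',\ o',\ \text{sink}$$
over all edges $e=(a,a')$ and all $\alpha\in\Sigma$. Nodes on none of these paths are omitted. The source and sink are the left and right *terminals*. An edge between layers $l-1$ and $l$ has share $\min\{\omega_{l-1},\omega_l\}$.

Let $G_0$ be a single edge, and obtain $G_j$ from $G$ by replacing every edge with a copy of $G_{j-1}$. Then $G_h$ has layers $0,\dots,8^h$. We call the copies of $G_j$ that arise in constructing $G_h$ its *$j$-copies*. A $j$-copy spans a *$j$-block*, that is, the layers between two consecutive multiples of $8^j$. Each of its nodes lies on a path of length $8^j$ between its terminals. For $j\ge1$, the copy of $G$ from which it was built is its *skeleton*. Every node of $G_h$ other than the two terminals is a non-terminal skeleton node of exactly one copy.

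Each copy $Q$ gets a *volume* $\phi(Q)$. The volume of $G_h$ is $n=m^h$. A copy that replaces a skeleton edge of $Q$ has volume $\phi(Q)$ times the share of that edge. For $1\le l\le7$, a node in layer $l$ of the skeleton of a $j$-copy $Q$ gets

- capacity $\phi(Q)\,\omega_l$;
- opening cost $\phi(Q)\,\omega_l\,8^j/h$ if $l\in\{1,3,5\}$, and opening cost 0 otherwise.

The capacities are integers, since $|A|$ and $|A'|$ divide $m$.

Layer $t$ of $G_h$ becomes level $t+1$. Attach $n$ demand nodes as pendant nodes to the left terminal. Attach to the right terminal a path of $k-8^h-1$ further nodes, one for each remaining level. These nodes and the two terminals have capacity $n$ and opening cost 0. Let $c$ be the shortest path metric with unit edge lengths. The volume of a copy depends only on its block, so all facilities of a level have the same capacity and the same opening cost.

**Lemma 7.** *If some labeling satisfies all edges, then $\mathrm{OPT}\le11\,n8^h$.*

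*Proof.* For each edge $e=(a,a')$, send $1/m$ units through $G$ along the path in which $\alpha$ is the label of $a$. By regularity, every node and edge that is used carries exactly its share. Apply this routing recursively, starting with $n$ units in $G_h$. Every copy that is used then carries exactly its volume, and all capacities are respected.

A used $j$-copy $Q$ pays $3\phi(Q)8^j/h$ for its skeleton. The used copies of one block have total volume $n$, and there are $8^{h-j}$ blocks for each $j=1,\dots,h$. So the opening cost is $3n8^h$. The shipping cost is $nk\le8n8^h$. □

Now consider any assignment of paths in which each facility $i$ carries at most $\kappa u_i$ paths. For a given path let $x_t$ be its node in layer $t$ of $G_h$. We call $(x_{t-1},x_t)$ a *step*. For $1\le j\le h$, a $j$-block contains nine multiples of $8^{j-1}$. The path *follows* a $j$-copy $Q$ if its nodes in these nine layers form a path in the skeleton of $Q$.

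**Lemma 8.**

*(i) If a path follows no $j$-copy of a given $j$-block, then it has a step of length at least $8^{j-1}$ in that block.*

*(ii) Suppose that no labeling satisfies more than $\eta m$ edges. Then a $j$-copy $Q$ is followed by at most $F_Q/8^j$ paths, where $F_Q$ is the opening cost paid for the non-terminal nodes of its skeleton.*

*Proof.* Every step has length at least 1, so (i) holds for $j=1$. Let $j\ge2$ and $\Delta=8^{j-1}$, and suppose that all steps in the block are shorter than $\Delta$. Consider one of its eight $(j-1)$-blocks, with layers $\tau,\dots,\tau+\Delta$. Let $Q'$ be the $(j-1)$-copy that contains $x_{\tau+\Delta/2}$.

Each node in the layers $\tau,\dots,\tau+\Delta/2$ is within distance $\Delta/2$ of the left terminal of its $(j-1)$-copy in this block; for a node of layer $\tau$, this terminal is the node itself. Distinct nodes of layer $\tau$ are at distance at least $2\Delta$, because a path between them must cross two whole $(j-1)$-copies. So a step in this half of the block that changes the left terminal has length at least $\Delta$. There is no such step, and hence $x_\tau$ is the left terminal of $Q'$. By symmetry, $x_{\tau+\Delta}$ is its right terminal.

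Thus any two consecutive nodes among the nine are joined by a skeleton edge of a $j$-copy. Each of the seven middle nodes belongs to only one $j$-copy, so the path follows that copy. This proves (i).

For (ii), write $\phi=\phi(Q)$. Let $n_1\in\{0,1\}$, $n_3$ and $n_5$ be the numbers of open nodes in layers 1, 3 and 5 of the skeleton. Then
$$F_Q=\frac{8^j\phi}h\Big(n_1+\frac{n_3}{|A|}+\frac{n_5}{|A'|}\Big).$$
Call a label $\alpha$ of $a\in A$ *open* if $(a,\alpha)$ is open, and likewise for $A'$. Call a vertex *heavy* if it has more than $r$ open labels. There are at most $n_3/r$ heavy vertices in $A$, and each carries at most $\kappa\phi/|A|$ paths. The same argument applies to $A'$. So at most
$$\frac{\kappa\phi}r\Big(\frac{n_3}{|A|}+\frac{n_5}{|A'|}\Big)$$
of the paths that follow $Q$ visit a heavy vertex.

Every other path that follows $Q$ uses a node $(e,\alpha)$ such that neither end of $e$ is heavy and the labels $\alpha$ and $\pi_e(\alpha)$ are open at these ends. Let $Z$ be the number of such nodes. Give each vertex, independently, a uniformly random open label, or any label if it has none. The expected number of satisfied edges is at least $Z/r^2$. Hence $Z\le r^2\eta m=m/r$. Each of these nodes carries at most $\kappa\phi/m$ paths, and no path follows $Q$ unless $n_1=1$. So there are at most $n_1\kappa\phi/r$ such paths. Since $\kappa/r=1/h$, the two bounds add up to $F_Q/8^j$. □

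Suppose that no labeling satisfies more than $\eta m$ edges, and let $F$ be the total opening cost of the assignment. Give weight $8^j$ to every pair consisting of a path and a $j$-block, for $1\le j\le h$. The total weight is $hn8^h$. By Lemma 8(ii), the pairs in which the path follows a copy have total weight at most $F$.

For each remaining pair, charge $8^{j-1}$ to a step provided by Lemma 8(i). A step lies in only one $j$-block for each $j$. So a step of length $\ell$ is charged at most
$$\sum_{j\ge1:\ 8^{j-1}\le\ell}8^{j-1}\le\frac87\,\ell .$$
The shipping cost is therefore at least $\frac78\cdot\frac18\,(hn8^h-F)$, and the total cost is at least $\frac7{64}\,hn8^h$. This exceeds the bound of Lemma 7 by a factor
$$\frac{7h}{704}>\frac h{101}.$$

The construction takes time $s^{O(h\log(\kappa h))}$, which is polynomial for fixed $k$ and $\kappa$. To obtain a bound in terms of $N$, fix $0<\zeta<1$ and an integer $q\ge2/\zeta$. Take $\kappa=1$, $h=\lceil\log^qs\rceil$ and $k=8^h+1$. The construction then takes quasi-polynomial time. Moreover $\log N=O(h\log h\log s)\le h^{1+\zeta}$ for large $s$, so that $\log^{1-\zeta}N\le h^{1-\zeta^2}=o(h)$. We have arrived at

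**Theorem 2.** *The following hold for the metric multilevel facility location problem with hard capacities, even if all facilities of a level have the same capacity and the same opening cost.*

*(i) For every sufficiently large fixed $k$, it is NP-hard to approximate within $\lfloor\log_8(k-1)\rfloor/101$. This remains true if the algorithm, but not the optimum, may exceed all capacities by any fixed factor $\kappa$. In particular, there is no constant guarantee valid for all $k$ unless $\mathrm P=\mathrm{NP}$.*

*(ii) If $k$ is part of the input and $\zeta>0$ is fixed, there is no polynomial time $\log^{1-\zeta}N$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{\mathrm{polylog}\,s})$. For randomized algorithms the same holds with BPTIME in place of DTIME.*
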